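# When Score-Based Denoisers Solve Phase Retrieval: A Global Plug-and-Play Guarantee and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play (PnP) solvers with diffusion denoisers are routinely applied to phase retrieval, but their convergence theory does not say when they recover the signal. We answer this question for Gaussian phaseless measurements in $\mathbb R^d$. Let $k$ bound the code length of the signal under the diffusion model, let $\Sigma$ be the normalized second-moment matrix of the prior, and put $q=\operatorname{tr}[k\Sigma^2(I+k\Sigma)^{-1}]$. Suppose that $kq\gg\log d$. First, a polynomial-time PnP method recovers every signal of typical spectral energy from $O(k/q)$ measurements. It needs no initial guess, and the only assumption on the denoiser is a bound on its training loss. Second, when $q$ is below an absolute constant, this count is optimal up to a constant factor. With fewer measurements, every solver needs $e^{\Omega(kq)}$ denoiser calls on some prior, even though the denoiser is exponentially accurate at every input. For flat spectra the threshold is exactly $d/2$ when $\sqrt{d\log d}\ll k\ll d$, and nearly $d$ measurements can be necessary even when $k$ is polylogarithmic.

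## 1 Introduction

PnP methods solve an inverse problem by alternating a data-fidelity step with a call to a pretrained denoiser. With diffusion denoisers they perform well even when the data-fidelity loss is nonconvex. Shrestha and Fu (2026) built a three-stage score-based denoiser, AC-DC, into ADMM and gave fixed-point convergence results. They point out that such results do not explain the quality of the reconstruction, and they leave recoverability open.

Phase retrieval is the standard nonconvex test case, and its behavior depends strongly on the prior. In their Table 1, moving from FFHQ to ImageNet costs the same solver about 3 dB on the linear tasks and about 10 dB on phase retrieval. We ask how many phaseless measurements a denoiser-based solver needs, and which property of the prior decides this number.

**Challenges.** There are two obstacles. First, magnitudes do not distinguish $x$ from $-x$, so the gradient of the loss says almost nothing about $x$ until the iterate is already correlated with it. Existing analyses for general priors assume such an iterate or an oracle that finds one. Second, a denoiser is trained only on signals corrupted by white Gaussian noise, and nothing controls it on other inputs. This is the manifold mismatch that motivates AC-DC.

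**Contributions.** We overcome both obstacles for Gaussian measurement vectors and show that the cost is unavoidable.

▶ *Global recovery* (Theorem 1). A PnP method recovers the signal to the noise level from about $k/q$ measurements. Here $k$ bounds the training loss of the denoiser on the signal, and $q$ is the fraction of energy recovered by a Wiener filter at signal-to-noise ratio $k$. No smoothness, log-concavity or closeness to the true score is assumed.

▶ *A matching lower bound* (Theorem 2). For every spectrum with $(\log d)/k\ll q\ll1$, order $k/q$ measurements are necessary for any solver that makes polynomially many denoiser calls. Exhaustive search needs only $O(k)$. The computational gap is therefore governed by the spectrum of the prior.

▶ *Flat spectra* (Theorem 3). For isotropic priors we prove a sharp threshold at $d/2$ measurements, and a gap between $\operatorname{polylog}d$ and $d/\log^2d$ measurements.

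**Notation.** Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. We assume $d\ge2$ and write $\operatorname{dist}(v,x)=\min_\pm\|v\pm x\|$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Background

**Phase Retrieval.** We observe the rows $a_i$ of $A\in\mathbb R^{m\times d}$ and
$$y_i=|\langle a_i,x\rangle|+\xi_i,\qquad a_i\sim\mathcal N(0,I_d),\quad \xi_i\sim\mathcal N(0,s^2),\tag{1}$$
where the $a_i$ and $\xi_i$ are independent of each other and of $x$.

**Denoisers and Code Length.** A denoiser is any measurable, possibly randomized, map $D(z,\sigma)\in\mathbb R^d$, defined for noise levels $\sigma\ge\sigma_0>0$. With $G\sim\mathcal N(0,I)$, put
$$R_x(t)=\mathbb E\|D(x+t^{-1/2}G,\,t^{-1/2})-x\|^2,\qquad \mathcal C(x)=\frac12\int_0^{\sigma_0^{-2}}R_x(t)\,dt .$$
We call $\mathcal C(x)$ the *code length* of $x$. It is the likelihood-weighted diffusion training loss at $x$ (Kingma et al., 2021).

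Let $D_\mu$ be the posterior-mean denoiser of a prior $\mu$ with finite second moment. For $D=D_\mu$, the code length equals $\mathrm{KL}\big(\mathcal N(x,\sigma_0^2I)\,\|\,\mu*\mathcal N(0,\sigma_0^2I)\big)$ (Verdú, 2010). Restricting $\mu$ to the closed ball $B(x,\eta)$ and using convexity gives
$$\mathcal C(x)\le\log\frac1{\mu(B(x,\eta))}+\frac{\eta^2}{2\sigma_0^2}\qquad(\eta\ge0).\tag{2}$$

**The Wiener Filter.** Let $\Sigma\succeq0$ have trace one and eigenvalues $\lambda_i$. Define
$$W_\Sigma=k\Sigma(I+k\Sigma)^{-1},\qquad q_\Sigma=\operatorname{tr}(\Sigma W_\Sigma)=\sum_i\frac{k\lambda_i^2}{1+k\lambda_i}.\tag{3}$$
If $\mathbb E xx^\top=\Sigma$, then $\mathbb E\,x^\top W_\Sigma x=q_\Sigma$. Termwise comparison gives $\|W_\Sigma\|_F^2\le kq_\Sigma$, and Jensen's inequality gives $q_\Sigma\ge k/(d+k)$.

## 3 Proposed Approach

The method takes a denoiser, a symmetric matrix $0\preceq W\preceq I$ and a failure probability $\delta\in(0,1/2)$. Put $L=\log(dm/\delta)$. The measurements are split into three equal parts. The first gives the norm estimate $r$, where $r^2$ is the average of $y_i^2$. The other two feed Algorithms 1 and 2.

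> **Algorithm 1: finding a correlated direction**
>
> 1. Keep row $a_i$ with probability $\exp(-y_i^2/2r^2)$. Split the kept rows evenly into matrices $B_0$ and $B'$.
> 2. Let $P_0=I$ and let $v_1$ be a uniform unit vector. For $j=1,\dots,J=\lceil2L\rceil$, set
> $$p_j=\frac{B_{j-1}v_j}{\|B_{j-1}v_j\|},\quad P_j=P_{j-1}-v_jv_j^\top,\quad h_j=P_jB_{j-1}^\top p_j,$$
> $$B_j=(I-p_jp_j^\top)B_{j-1},\qquad v_{j+1}=\frac{P_jWh_j}{\|P_jWh_j\|}.$$
> Leave the loop if $P_jWh_j=0$.
> 3. Return the unit vector $u$ in the span of the $v_j$ that minimizes $\|B'u\|$.

This is a power method with the linear denoiser $W$ plugged in. The kept rows are exactly Gaussian, with reduced variance along $x$. The projections turn each iteration into a fresh problem of the same type at the cost of one row, so all iterations share one batch.

> **Algorithm 2: PnP refinement**
>
> Let $C_0$ be a large constant. Set $\hat x=ru$, $e=r/4$ and $n=n_0=\lceil C_0L\rceil$. While $2n$ unused measurements remain:
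>
> 1. **Gradient.** On $n$ fresh measurements $(A,y)$, set $u=\hat x/\|\hat x\|$,
> $$\psi=y\circ\operatorname{sign}(A\hat x)-A\hat x,\qquad h=(I-uu^\top)A^\top\psi/\|\psi\|,$$
> with $h=0$ if $\psi=0$.
> 2. **Correction and denoising.** Run $\lceil C_0nmL/\delta\rceil$ independent trials. In each, draw $\alpha'=\pm(\|\hat x\|+\mathrm U[-7e,7e])$ with a random sign, $\kappa'\sim\mathrm U[-9\sqrt n/e,9\sqrt n/e]$, $t\sim\mathrm U(0,\min\{\sigma_0^{-2},\kappa'^2/4\})$ and $\zeta\sim\mathcal N(0,I)$. Form
> $$z=\alpha'u+h/\kappa'+(t^{-1}-\kappa'^{-2})^{1/2}\zeta .$$
> Record the candidates $\alpha'u$ and $D(z,t^{-1/2})$.
> 3. **Test.** On $n$ further measurements, look for a candidate $v$ with $\frac1n\sum_i(y_i-|\langle a_i,v\rangle|)^2\le e^2$. If there is one, set $\hat x=v$, halve $e$ and reset $n=n_0$. Otherwise double $n$.
>
> Return $\hat x$.

The vector $-A^\top\psi$ is the gradient of $\frac12\|y-|A\hat x|\|^2$. Orthogonally to the plane spanned by $x$ and $\hat x$, the vector $h$ is exactly white noise. The manifold mismatch is therefore confined to two directions, and the search over $(\alpha',\kappa')$ corrects both. The added noise plays the role of the AC step of Shrestha and Fu. When the two scalars are guessed well, the law of $z$ has $\chi^2$-divergence at most one from the training law $\mathcal N(x,t^{-1}I)$.

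## 4 Recovery Analysis

### 4.1 Global Recovery with an Arbitrary Denoiser

**Theorem 1.** *Let $D$ be any denoiser and let $0\preceq W\preceq I$. Let $k\ge1$, $q\in(0,1]$ and $\varepsilon\in(0,1/2]$. Fix a signal $x$ with*
$$\mathcal C(x)\le k,\qquad x^\top Wx\ge q\|x\|^2,\qquad \varepsilon\|x\|\ge100(s+\sigma_0\sqrt k).$$
*If*
$$m\ge C\left(\frac kq+\frac{\|W\|_F^2+L}{q^2}+L\log\frac1\varepsilon\right),\tag{4}$$
*then with probability at least $1-\delta$ the method returns $\hat x$ with $\operatorname{dist}(\hat x,x)\le\varepsilon\|x\|$. It makes $O(m^2L/\delta)$ denoiser calls and $\operatorname{poly}(d,m,1/\delta)$ arithmetic operations.*

The proof is in Appendix B. The method does not need to know $k$, $q$, $s$ or $\varepsilon$.

Take $W=W_\Sigma$ and a signal with $x^\top W_\Sigma x\gtrsim q_\Sigma\|x\|^2$. For fixed $\varepsilon$ and $kq_\Sigma\gtrsim L$, condition (4) becomes
$$m\gtrsim\frac k{q_\Sigma}=\frac1{\operatorname{tr}[\Sigma^2(I+k\Sigma)^{-1}]}.\tag{5}$$

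### 4.2 A Matching Lower Bound

**Definition 1 (Instance).** A $(k,\Sigma)$-instance is a prior $\mu$ and a denoiser $D$ such that:

1. $\mu$ is discrete and every atom has mass at least $e^{-k}$;
2. $0.9\Sigma\preceq\mathbb E_\mu xx^\top\preceq1.1\Sigma$;
3. with $\mu$-probability at least $0.99$, $\|x\|\ge1/2$ and $x^\top W_\Sigma x\ge q_\Sigma\|x\|^2/4$;
4. $\|D(z,\sigma)-D_\mu(z,\sigma)\|\le e^{-k/20}$ for every $z$ and every $\sigma>0$.

**Definition 2 (Solver).** A $Q$-call solver receives $k$, $\Sigma$, $A$ and the noiseless data $y=|Ax|$, where $x\sim\mu$. It makes at most $Q$ adaptive calls. Each call is an evaluation of $D$ or a fresh sample from $\mu$. Other computation is unlimited. The solver outputs a unit vector $\hat x$. It *fails* on the instance if $\mathbb P(|\langle\hat x,x\rangle|\ge0.1\|x\|)\le0.1$.

This model contains ADMM with AC-DC and diffusion posterior sampling (Chung et al., 2023). It also contains networks trained from scratch on $Q$ examples. A solver can add noise to $y$ itself, so lower bounds also apply to (1).

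**Theorem 2.** *There are absolute constants $c_*,C_*>0$ such that the following holds for every $\Sigma$ and $k$. Write $q=q_\Sigma$, and suppose that*
$$q\le c_*,\qquad kq\ge C_*\log d,\qquad m\le c_*k/q .$$
*Then every solver with at most $e^{c_*kq}$ calls fails on some $(k,\Sigma)$-instance.*

The proof is in Appendix C.

The two theorems concern the same instances. With $\sigma_0=e^{-k/20}$, inequality (2) and Definition 1 give $\mathcal C(x)\le2k+1$ for every atom. Theorem 1 then recovers 99% of the signals to any fixed accuracy from $O(k/q)$ measurements. So (5) is the measurement complexity of solvers with polynomially many calls, up to constants, whenever $q\le c_*$ and $kq/\log d\to\infty$.

The obstruction is computational. A solver that knows all atoms can test them on $O(k)$ measurements (Lemma 2).

### 4.3 Flat Spectra

**Theorem 3.** *Let $\Sigma=I/d$ and $k\le d$.*

*(a) If $k\ge C_*\log^2d$ and $m\le c_*d/\log^2d$, then every solver with at most $e^{c_*k/\log d}$ calls fails on some $(k,\Sigma)$-instance.*

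*(b) Fix $\gamma\in(0,1/4)$ and let $d\to\infty$ with $\sqrt{d\log d}\ll k\ll d$. If $m\le(\frac12-\gamma)d$, then every solver with at most $e^{c_*\gamma k^2/d}$ calls fails on some $(k,\Sigma)$-instance with 99% of its mass on the unit sphere.*

*Conversely, fix $\varepsilon,\delta\in(0,1/2)$ and let $m\ge(\frac12+\gamma)d$. For large $d$, a polynomial-time solver recovers each unit-norm atom of every $(k,\Sigma)$-instance to distance $\varepsilon$ with probability at least $1-\delta$.*

The proof is in Appendix D. Part (a) with $k=\log^3d$ gives priors for which polylogarithmically many measurements identify the signal, while efficient solvers need $\Omega(d/\log^2d)$. For comparison, vectors with $k$ nonzero entries can be recovered efficiently from $O(k^2\log d)$ measurements (Cai et al., 2016).

### 4.4 Examples

Suppose that a known unit vector $u$, such as the normalized mean image, has constant correlation with the signal. With $W=uu^\top$, Theorem 1 needs $O(k+L\log(1/\varepsilon))$ measurements. By (2), $k$ can be taken of the order of the log covering number of the prior for most signals. Jalal et al. (2021) proved this rate for linear measurements and exact posterior sampling.

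For power-law spectra $\lambda_i\propto i^{-p}$ with fixed $p$, evaluating (3) gives:

| Exponent | Range of $k$ | Order of $k/q_\Sigma$ |
|---|---|---|
| $p\ge1$ | $d^{\Omega(1)}\le k\le d$ | $k$ |
| $1/2<p<1$ | $d^{1-p}\log d\ll k\ll d$ | $k\,(d/k)^{(1-p)/p}$ |
| $0\le p<1/2$ | $\sqrt{d\log d}\ll k\ll d$ | $d$ |

Theorem 2 applies in the last two rows.

## 5 Related Works

Convergence results for PnP with varying noise levels include Shrestha and Fu (2026) and Hurault (2026). Recovery with denoiser or diffusion priors has been studied mainly for linear measurements (Metzler et al., 2016; Jalal et al., 2021; Leong and Traonmilin, 2025; Wolf et al., 2026) and for sparse signals (Lee et al., 2026).

For phase retrieval, Hand et al. (2018) and Aubin et al. (2020) analyze generative networks with random weights. For general signal sets, Hyder et al. (2019), Bakhshizadeh et al. (2020) and Liu et al. (2022) assume a projection onto the set and a correlated starting point. Liu et al. (2021) give sample-efficient estimators defined by nonconvex programs. We know of no earlier global guarantee for arbitrary denoisers, and no earlier lower bound against them in this model.

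Gupta et al. (2024) proved cryptographic hardness of posterior sampling for a specially chosen operator. Our lower bounds are unconditional in the oracle model and concern random operators. Xun and Price (2026) used random codebooks to prove polynomial query lower bounds for unconditional sampling. Our hard priors are also random codebooks.

Several other ingredients have precedents. Initialization from rows with small measurements appears in Chen et al. (2017). Exact deflation of Wishart matrices appears in Braverman et al. (2020). The Gaussian description of a step on fresh data is used by Chandrasekher et al. (2023). The prior-free threshold $d/2$ and the second-moment method for it are due to Mondelli and Montanari (2019), whose spectral estimator we use in Theorem 3(b). The proof of Theorem 3(a) uses the decomposition of Bauerschmidt and Bodineau (2019).

## 6 Conclusion

A short code length is enough to make a signal identifiable from few phaseless measurements. Finding it efficiently also depends on the spectrum of the prior. Formula (5) combines the two, and a PnP method attains it with any denoiser of small training loss.

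**Limitations.** The measurements are real and Gaussian, so the oversampled Fourier model remains open. Theorem 1 concerns the method of Section 3 and makes no claim about the ADMM iteration of Shrestha and Fu. We did not optimize the constants or the number of calls, and we report no experiments. The lower bounds are for worst-case priors and use a randomized denoiser with exponentially small error. They do not cover access to network weights. When $kq_\Sigma\lesssim\log d$, we have a lower bound only for flat spectra.

## Appendix A. Preliminaries

We use the following standard facts. For (F1)–(F3), see Vershynin (2018).

**(F1) Bernstein's inequality.** The mean of $n$ i.i.d. variables of sub-exponential norm at most $b$ deviates from its expectation by more than $vb$ with probability at most $2e^{-cn\min(v,v^2)}$.

**(F2) Gaussian matrices.** Let $G$ be an $n\times N$ standard Gaussian matrix and let $\Lambda\succeq0$. With probability at least $1-2e^{-v}$,
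$$\|G\Lambda G^\top-(\operatorname{tr}\Lambda)I\|\le C\big(\sqrt{n+v}\,\|\Lambda\|_F+(n+v)\|\Lambda\|\big).$$
This is the weighted Bernstein inequality applied on a net. If $n\le N$, the singular values of $G$ lie within $\sqrt n+v$ of $\sqrt N$ with probability at least $1-2e^{-v^2/2}$.

**(F3) VC bound.** Consider half-spaces of $\mathbb R^d$ intersected with one fixed set. For $N$ i.i.d. points, the expected largest deviation between empirical and true probability over this class is at most $C\sqrt{d/N}$.

**(F4) Reverse hypercontractivity** (Borell, 1982). Let $X,Y$ be jointly Gaussian standard vectors with $\mathbb EXY^\top=\rho I$ and $|\rho|\le1/2$. For $f,g\ge0$,
$$\mathbb Ef(X)g(Y)\ge\big(\mathbb E\sqrt{f(X)}\big)^2\big(\mathbb E\sqrt{g(Y)}\big)^2.$$

**(F5) Strong log-concavity** (Bakry et al., 2014). If $v$ has density $e^{-V}$ with $\nabla^2V\succeq I/2$, and $F$ is $\ell$-Lipschitz, then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2\ell^2}$.

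## Appendix B. Proof of Theorem 1

The hypotheses give $s\le\|x\|/200$. Since $\mathbb Ey_i^2=\|x\|^2+s^2$, (F1) shows that
$$0.9\le\|x\|^2/r^2\le1.1\tag{6}$$
with probability at least $1-\delta/4$. We condition on such a value of $r$.

### B.1 The correlated direction

**Lemma 1.** *If $m\ge C(\|W\|_F^2+L)/q^2$, then Algorithm 1 returns $u$ with $\langle u,x\rangle^2\ge cq\|x\|^2$ with probability at least $1-\delta/4$.*

*Proof.* **The kept rows.** Put $\theta=x/\sqrt{r^2+s^2}$, so $1/2\le\|\theta\|^2\le1.1$. Integrating out $\xi_i$ shows that a row $a$ is kept with probability
$$\frac r{\sqrt{r^2+s^2}}\,e^{-\langle a,\theta\rangle^2/2}.$$
Given their number, the kept rows are therefore i.i.d. $\mathcal N(0,(I+\theta\theta^\top)^{-1})$. Each row is kept with overall probability at least $1/2$. Except with probability $e^{-cm}$, both $B_0$ and $B'$ have $n\ge m/20$ rows. Condition on $n$.

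**The law of one iteration.** Write
$$\theta_j=P_j\theta,\quad\alpha_j=\langle\theta,v_j\rangle,\quad\Omega_j=P_j-\frac{\theta_j\theta_j^\top}{1+\|\theta_j\|^2},\quad\Pi_j=I-\sum_{l\le j}p_lp_l^\top .$$
On the range of $P_j$, the matrix $\Omega_j$ is the inverse of $I+\theta_j\theta_j^\top$. Let $\mathcal F_j$ be generated by $v_1$ and $(B_{l-1}v_l,h_l)_{l\le j}$.

We claim that, given $\mathcal F_j$, the matrix $B_j$ has the law of $\Pi_jE_j$, where $E_j$ has i.i.d. rows $\mathcal N(0,\Omega_j)$. This holds for $j=0$. Assume it for $j-1$. Write a row of $E_{j-1}$ as $bv_j+\bar a$, with $\bar a$ in the range of $P_j$. Its density is proportional to
$$\exp\big(-\tfrac12[b^2+\|\bar a\|^2+(\alpha_jb+\langle\theta_j,\bar a\rangle)^2]\big).$$
Completing the square in $\bar a$ gives
$$E_{j-1}=(E_{j-1}v_j)\Big(v_j-\frac{\alpha_j\theta_j}{1+\|\theta_j\|^2}\Big)^\top+E_j,$$
where $E_j$ has the stated law and is independent of $E_{j-1}v_j$. Hence $B_j=\Pi_jE_j$ and
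$$h_j=\tau\theta_j+G',\qquad \tau=-\frac{\alpha_j\|B_{j-1}v_j\|}{1+\|\theta_j\|^2},\qquad G'=E_j^\top p_j\sim\mathcal N(0,\Omega_j).$$
Since $\Pi_jp_j=0$, the matrix $\Pi_jE_j$ is conditionally independent of $G'$. This proves the claim.

Also $v_j^\top\Omega_{j-1}v_j\ge1/3$. Thus $\tau^2\ge\alpha_j^2X/27$, where, given $\mathcal F_{j-1}$, the variable $X\sim\chi^2_{n-j+1}$ is independent of $G'$.

**Growth of the overlap.** Let $c_1\le1/8$ be a small constant. Define the $\mathcal F_{j-1}$-measurable event
$$\mathcal E_j=\Big\{\sum_{l\le j}\alpha_l^2\le c_1q\Big\}.$$
On $\mathcal E_j$, the quantity $\omega=\theta_j^\top W\theta_j$ satisfies
$$\sqrt\omega\ge\sqrt{\theta^\top W\theta}-\|\theta-\theta_j\|\ge\sqrt{q/8}.$$
Since $\|W\theta_j\|^2\le\omega$,
$$|\alpha_{j+1}|\ge\frac{|\tau\omega+\langle W\theta_j,G'\rangle|}{|\tau|\sqrt\omega+\|WG'\|}.$$
The numerator is almost surely nonzero, so the loop does not exit on $\mathcal E_j$.

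A Gaussian variable $Z$ of mean $b\ne0$ and any variance has density at most $C/|b|$ on $[-|b|/2,|b|/2]$. Hence $\mathbb E|Z|^{-1/2}\le C|b|^{-1/2}$. Cauchy–Schwarz and $\mathbb E\|WG'\|\le\|W\|_F$ now give
$$\mathbb E_{G'}|\alpha_{j+1}|^{-1/4}\le C\Big(\omega^{-1/2}+\frac{\|W\|_F}{|\tau|\omega}\Big)^{1/4}.$$
On $\mathcal E_j$ we have $\omega^{-1/2}\le\sqrt{8c_1}/|\alpha_j|$. Also $\mathbb EX^{-1/8}\le Cn^{-1/8}$, because $J\le n/2$. Therefore, on $\mathcal E_j$,
$$\mathbb E\big[|\alpha_{j+1}|^{-1/4}\mid\mathcal F_{j-1}\big]\le C\Big[c_1^{1/8}+\Big(\frac{\|W\|_F^2}{nq^2}\Big)^{1/8}\Big]|\alpha_j|^{-1/4}\le\frac13|\alpha_j|^{-1/4}$$
for small $c_1$ and a large constant in the hypothesis. We have $\mathbb E|\alpha_1|^{-1/4}\le Cd^{1/8}$, and $|\alpha_J|\le1$ on $\mathcal E_J$. Iterating gives $\mathbb P(\mathcal E_J)\le Cd^{1/8}3^{-J}\le\delta/10$.

**The last step.** Outside $\mathcal E_J$, the projection $\theta_V$ of $\theta$ on $V=\operatorname{span}(v_j)$ has $\|\theta_V\|^2>c_1q$. The rows of $B'$ are independent of $V$. Their covariance on $V$ is $I-\theta_V\theta_V^\top/(1+\|\theta\|^2)$, whose spectral gap is at least $c_1q/3$.

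By (F2), the sample covariance on $V$ has error at most $C\sqrt{L/n}$, except with probability $\delta/10$. This is at most one eighth of the gap. Comparing the quadratic form at $u$ and at $\theta_V/\|\theta_V\|$ gives $\langle u,\theta\rangle^2\ge\frac34\|\theta_V\|^2$. ∎

### B.2 Refinement

Let $\mathcal L(v)=\mathbb E(y_1-|\langle a_1,v\rangle|)^2$.

**Lemma 2.** *For every $v$,*
$$s^2+\tfrac13\operatorname{dist}(v,x)^2\le\mathcal L(v)\le s^2+\operatorname{dist}(v,x)^2 .$$
*The empirical version of $\mathcal L(v)$ on $n$ fresh measurements lies in $[\mathcal L(v)/2,2\mathcal L(v)]$, except with probability $2\exp(-cn)$.*

*Proof.* Choose the sign of $v$ so that its angle $\phi$ with $x$ is at most $\pi/2$. A planar Gaussian integral gives
$$\mathcal L(v)-s^2=(\|x\|-\|v\|)^2+2\|x\|\|v\|\int_0^\phi\Big(1-\frac{2t}\pi\Big)\sin t\,dt .$$
The same expression without the factor $1-2t/\pi$ equals $\operatorname{dist}(v,x)^2$. The ratio of the two integrals decreases in $\phi$ and equals $1-2/\pi>1/3$ at $\pi/2$. This proves the first claim.

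The residual is at most $|\xi_1|+|\langle a_1,x-v\rangle|$ in absolute value. Its square has sub-exponential norm at most $C\mathcal L(v)$, so (F1) applies. ∎

In the rest of this appendix, $e$ is the scale variable of Algorithm 2. Let $M(e)$ be the Lebesgue measure of $\{t\in(0,\sigma_0^{-2}):R_x(t)>e^2/64\}$.

**Lemma 3.** *Consider a round of Algorithm 2 in which*
$$\operatorname{dist}(\hat x,x)\le6e,\quad|\langle u,x\rangle|\ge\rho\|x\|,\quad e\ge16(s+\sigma_0\sqrt k),\quad n\ge C\,\frac{e^2M(e)+L}{\rho^2}.$$
*Except with probability $\delta/(4m)$, some candidate is within $e/2$ of $x$.*

*Proof.* Write $x=\alpha u+\bar x$ with $\bar x\perp u$, and put $\beta=\|\bar x\|$. Both $\beta$ and $\big||\alpha|-\|\hat x\|\big|$ are at most $6e$.

If $\beta\le e/4$, each trial has $|\alpha'-\alpha|\le e/4$ with constant probability. Then $\alpha'u$ is within $e/2$ of $x$, and the claim follows. Assume from now on that $\beta>e/4$.

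**The gradient.** Put $p=Au$ and $g=A\bar x$. The vector $\psi$ is a function of $(p,g,\xi)$. Therefore
$$h=\kappa\bar x+G_\perp,\qquad\kappa=\frac{\langle g,\psi\rangle}{\beta^2\|\psi\|},$$
where $G_\perp$ is standard Gaussian on $\operatorname{span}(u,\bar x)^\perp$ and independent of $(p,g,\xi)$. Gaussian integration by parts gives
$$\mathbb Eg_i\psi_i=\beta^2\,\mathbb E[\operatorname{sign}(\alpha p_i+g_i)\operatorname{sign}(p_i)]=\frac{2\beta^2}\pi\arcsin\frac\alpha{\|x\|}.$$
Each $\psi_i$ has sub-Gaussian norm at most $Ce\le4C\beta$. By (F1), except with probability $\delta/(20m)$,
$$|\langle g,\psi\rangle|\ge n\beta^2\rho/2,\qquad\|\psi\|\le C\sqrt n\,e,\qquad\|g\|\le2\sqrt n\,\beta .$$
Fix such $(p,g,\xi)$. Then $c\rho\sqrt n/e\le|\kappa|\le8\sqrt n/e$.

**Good parameters.** Call $(\alpha',\kappa',t)$ good if
$$|\alpha'-\alpha|\le\frac e{18\sqrt n},\qquad|\kappa'-\kappa|\le\frac1{12e},\qquad R_x(t)\le\frac{e^2}{64}.$$
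The first two conditions hold with probability at least $c/n$. They imply $\kappa'^2/4\ge c\rho^2n/e^2\ge2M(e)$. Markov's inequality gives $2M(e)\le256k/e^2\le\sigma_0^{-2}$. So the third condition then holds with probability at least $1/2$.

**Alignment with the training law.** Fix good parameters and put $\sigma=t^{-1/2}\ge2/|\kappa'|$. Off the plane $\operatorname{span}(u,\bar x)$, the vector $(z-x)/\sigma$ is a standard Gaussian vector $Y$.

In the plane it is an independent Gaussian vector with covariance $vI_2$, where $v=1-t/\kappa'^2\in[3/4,1]$, and mean
$$b=\big[(\alpha'-\alpha)u+(\kappa/\kappa'-1)\bar x\big]/\sigma .$$
Both components of $b$ have norm at most $1/2$. The likelihood ratio of $z$ with respect to $\mathcal N(x,\sigma^2I)$ therefore has second moment
$$\frac1{v(2-v)}\exp\frac{\|b\|^2}{2-v}\le2 .$$
Under $\mathcal N(x,\sigma^2I)$, the event $\|D(z,\sigma)-x\|>e/2$ has probability at most $1/16$. By Cauchy–Schwarz, it has probability at most $1/2$ under the actual law. Call its complement a success.

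**Amplification.** All trials share $G_\perp$. For good parameters, $Y$ and $G_\perp$ have correlation $\sqrt t/\kappa'\in[-1/2,1/2]$. Apply (F4) to the indicator of a set $\mathcal A$ and to $\mathbb P(\text{success}\mid Y)$. Averaging over the parameters gives, for a constant $c_2>0$ and every $\mathcal A$,
$$\mathbb P(G_\perp\in\mathcal A,\ \text{success})\ge\frac{c_2}n\,\mathbb P(G_\perp\in\mathcal A)^2 .$$
Put $\eta=\delta/(20m)$. Let $\mathcal A$ be the set where $\mathbb P(\text{success}\mid G_\perp)<c_2\eta/n$. The inequality shows that $\mathbb P(G_\perp\in\mathcal A)\le\eta$. Given $G_\perp\notin\mathcal A$, the trials are independent, and all fail with probability at most $\exp(-c_2C_0L/20)\le\eta$. ∎

**Lemma 4.** *Suppose that (6) holds and that Algorithm 2 starts from $u$ with $|\langle u,x\rangle|\ge\rho\|x\|$. Given at least $C[(k+L)/\rho^2+L\log(1/\varepsilon)]$ measurements, it returns $\hat x$ with $\operatorname{dist}(\hat x,x)\le\varepsilon\|x\|$ with probability at least $1-\delta/2$.*

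*Proof.* There are at most $m$ rounds and $\exp(O(L))$ candidates. Each candidate is independent of its test data. With probability at least $1-\delta/2$, every test is accurate as in Lemma 2, and the conclusion of Lemma 3 holds in every round that meets its hypotheses. Work on this event.

Initially $\operatorname{dist}(\hat x,x)\le\sqrt{\|x\|^2+r^2}\le6e$. A candidate accepted at scale $e$ has distance at most $\sqrt6\,e$. So the bound $\operatorname{dist}(\hat x,x)\le6e$ survives the halving of $e$. Since $\sqrt6\,r/4\le0.65\|x\|$, we have $|\langle u,x\rangle|\ge\|x\|/2$ after the first acceptance.

Let $e_j=2^{-j}r/4$, and let $j_*$ be the first index with $e_{j_*}\le\varepsilon\|x\|/3$. For $j\le j_*$ we have $e_j>\varepsilon\|x\|/6\ge16(s+\sigma_0\sqrt k)$. At these scales, a candidate within $e_j/2$ of $x$ has $\mathcal L\le e_j^2/2$ and passes the test.

By Lemma 3 and the doubling rule, scale $j$ uses at most $C(e_j^2M(e_j)+L)$ measurements, with an extra factor $\rho^{-2}$ for $j=0$. Moreover,
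$$\sum_je_j^2M(e_j)=\int_0^{\sigma_0^{-2}}\sum_je_j^2\,\mathbf 1\{e_j^2<64R_x(t)\}\,dt\le\frac43\cdot64\cdot2k .$$
Since $j_*=O(\log(1/\varepsilon))$, the budget suffices for an acceptance at scale $j_*$. That iterate and all later ones have distance at most $\sqrt6\,e_{j_*}\le\varepsilon\|x\|$. ∎

### B.3 Main proof

Combine (6), Lemma 1 and Lemma 4 with $\rho^2=cq$. The batch sizes sum to at most $m$, so there are $O(m^2L/\delta)$ denoiser calls. ∎

## Appendix C. Proof of Theorem 2

We choose $c_*$ small and then $C_*$ large. The constants $c,C$ do not depend on either. In Theorems 2 and 3, the ratio $k/\log d$ is at least a large constant and $Q\le e^{c_*k}$.

### C.1 The hard instance

Work in an eigenbasis $(\mathbf e_i)$ of $\Sigma$. Let $H=\{i:\lambda_i>1/k\}$ and $\rho_H=\sum_{i\in H}\lambda_i$. Let $\Lambda$ be $\Sigma$ with the eigenvalues in $H$ set to zero, and put $F=\|\Lambda\|_F^2$. By (3),
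$$\rho_H+kF\le2q,\qquad\|\Lambda\|\le1/k,\qquad\operatorname{tr}\Lambda=1-\rho_H .$$

Let $b=\pm\sqrt{\rho_H}\,\mathbf e_i$, with probability $\lambda_i/(2\rho_H)$ for each sign and each $i\in H$. If $H$ is empty, let $b=0$. Draw a codebook of independent words:

- $N=\lceil e^{k/2}\rceil$ *signal words* $\Lambda^{1/2}w$, with $w\sim\mathcal N(0,I)$;
- $N'=\lceil e^{k/3}\rceil$ *decoys* $\frac14\Lambda^{1/2}w'$, with $w'\sim\mathcal N(0,I)$.

Let $\mu$ be the law of $b$ plus an independent uniform word. Let $D$ be $D_\mu$ plus fresh uniform noise on $[-e^{-k/10},e^{-k/10}]^d$.

Theorem 3 uses the same construction, with $H$ empty. For Theorem 3(b), $w$ is instead uniform on the sphere of radius $\sqrt d$, and $m<d/2$. Lemmas 5–7 cover all these cases.

**Lemma 5.** *With probability at least $0.9$, the pair $(\mu,D)$ is a $(k,\Sigma)$-instance.*

*Proof.* Every atom has mass at least $1/(4kN)\ge e^{-k}$. The added noise has norm at most $\sqrt d\,e^{-k/10}\le e^{-k/20}$. These are conditions 1 and 4.

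We have $\mathbb Eb=0$ and $\mathbb Ebb^\top=\Sigma-\Lambda$. The empirical second moments of the $w$ and of the $w'$ have mean squared Frobenius error at most $3d^2/N'$. The fraction of decoys is exponentially small. Hence condition 2 holds with probability at least $0.99$.

For condition 3, consider $x=b+\Lambda^{1/2}w$. In the flat case $W_\Sigma=qI$. In general, $b^\top W_\Sigma b\ge\rho_H/2$. The remaining part of $x^\top W_\Sigma x$ has mean at least $\max(q-\rho_H,0)$ and variance at most $2q/k$. Also $\|x\|^2$ has mean one and variance at most $2F\le2/k$.

By Chebyshev's inequality, $x^\top W_\Sigma x\ge0.4q$ and $|\|x\|^2-1|\le0.1$, except with probability $10^{-4}$. Markov's inequality over the codebook finishes the proof. ∎

### C.2 Reduction to the posterior of the signs

Fix $b$, and put
$$x=b+\Lambda^{1/2}w,\quad g=Ax,\quad y=|g|,\quad B=A\Lambda^{1/2},\quad K=BB^\top .$$
Let $\mathcal T$ be a set with $\mathbb P(w\notin\mathcal T)\le0.005$. Define
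$$\nu(S)=\mathbb P(g\in S,\ w\in\mathcal T\mid A,y),\qquad\nu_*=\sup_{\|v\|\le1}\nu\big\{g:\langle v,g\rangle>\sqrt k/400\big\}.$$

**Lemma 6.** *Suppose that for every $b$, with probability at least $0.99$,*
$$K\succeq I/20,\qquad\|Ab\|\le\sqrt k/1000,\qquad\nu_*\le10^{-3}/(Q+2).\tag{7}$$
*Then every $Q$-call solver fails on some $(k,\Sigma)$-instance.*

*Proof.* The word in $x$ is a signal word, except with exponentially small probability. By symmetry, take it to be the first one, $\Lambda^{1/2}w$. Let $\mu^-$ be the prior obtained by deleting this word. Consider a *modified run*, in which the solver receives the true $(A,y)$ but all calls are answered using $\mu^-$.

**The modified run does not point toward $w$.** For each denoiser query $z$, and for $z=\pm\hat x$, form the unit vector $u=\Lambda^{1/2}z/\|\Lambda^{1/2}z\|$. Use a fixed unit vector if the denominator vanishes. These vectors, at most $Q+2$ in number, are conditionally independent of $w$ given $(A,y,b)$.

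Decompose $w=B^\top K^{-1}(g-Ab)+w_\perp$. Given $(A,g)$, the vector $w_\perp$ is either standard Gaussian on $\ker B$, or uniform on a sphere of radius at most $\sqrt d$ in a space of dimension at least $d/2$. In both cases $\mathbb P(\langle u,w_\perp\rangle>v)\le e^{-v^2/4}$.

Under (7), $\|K^{-1}Bu\|\le5$. A union bound shows that, except with probability $0.02$, all the vectors $u$ satisfy
$$\langle u,w\rangle\le\frac{5\sqrt k}{400}+\frac{5\sqrt k}{1000}+\frac{\sqrt k}{200}\le\frac{\sqrt k}{40}.\tag{8}$$

**Decoys hide the true word.** For a unit vector $u$, consider the event
$$\langle u,w'\rangle\ge\sqrt k/10,\qquad\|\Lambda^{1/2}w'\|\le3.\tag{9}$$
It holds if $\langle u,w'\rangle\in[\sqrt k/10,\sqrt k/10+1]$ and $\|\Lambda^{1/2}(I-uu^\top)w'\|\le2$. These two events are independent, so (9) has probability at least $2e^{-k/100}$.

By (F3) and Gaussian concentration, the following hold together with probability at least $0.99$:

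- For every unit vector $u$, at least $e^{0.3k}$ decoys satisfy (9).
- Every word has norm at most $3$. A given word violates this with probability at most $e^{-2k}$.
- $\|\Lambda^{1/2}w\|\ge3/4$.

Take a query $z$ whose vector $u$ satisfies (8). A decoy that satisfies (9) has no larger norm than the true word and no smaller inner product with $z$. It is therefore at least as close to $z$.

The vector $b$ and the words lie in orthogonal subspaces, so the denoising posterior factorizes. At every noise level, the true word thus has posterior weight at most $e^{-0.3k}$. Consequently
$$\|D_\mu(z,\sigma)-D_{\mu^-}(z,\sigma)\|\le6e^{-0.3k}.$$

**Coupling.** After the uniform noise is added, the two answers have total variation distance at most $3\sqrt d\,e^{-0.2k}\le e^{-k/10}$. A sample from $\mu$ and one from $\mu^-$ have distance at most $1/N$. Couple the real and modified runs one call at a time. The probability that the events above hold and the runs differ is at most $Qe^{-k/10}$.

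In the modified run, (8) gives
$$|\langle\hat x,x\rangle|\le\sqrt{\rho_H}+1/40<0.1\|x\| .$$
So the success probability of the real run, averaged over codebooks, is at most $0.05$. By Lemma 5, it is at most $0.1$ on some valid instance. ∎

### C.3 A second-moment bound

Let $\Gamma$ be a positive definite $2\times2$ matrix with diagonal $(1+\eta,1+\eta')$, off-diagonal entry $\omega$ and determinant $\Delta$. Let $\varphi_\Gamma$ be the density of $\mathcal N(0,\Gamma)$, and $\varphi_+$ the density of $|\mathcal N(0,I_m)|$. For $t\in[0,1]$ define
$$\mathcal J_t(\Gamma)=\int_{y\ge0,\ \|y\|^2\le2m}\ \sum_{|g|=|g'|=y}e^{t\langle g,g'\rangle}\prod_{i=1}^m\varphi_\Gamma(g_i,g_i')\,\frac{dy}{\varphi_+(y)} .$$
The integration region has volume at most $C^m$, and $\varphi_\Gamma\le\Delta^{-1/2}$. Hence
$$\mathcal J_t(\Gamma)\le C^m\Delta^{-m/2}.\tag{10}$$

Alternatively, drop the constraint on $\|y\|$, so that the integral factorizes. For scalar $y$,
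$$\varphi_\Gamma(y,\pm y)=\frac1{2\pi\sqrt\Delta}\exp\Big(-\frac{(2+\eta+\eta'\mp2\omega)y^2}{2\Delta}\Big).$$
Evaluating the Gaussian integrals gives, whenever both brackets below are positive,
$$\mathcal J_t(\Gamma)\le\mathcal I^m,\qquad\mathcal I=\frac12\sum_\pm\big[1-\eta\eta'+\omega^2\mp2(\omega+t\Delta)\big]^{-1/2}.\tag{11}$$

**Lemma 7.** *Let $w'$ be an independent copy of $w$, and let $\Gamma$ be the Gram matrix of $x$ and $x'=b+\Lambda^{1/2}w'$. Put*
$$\Xi_t=\sup_{0<\iota\le1/2}\mathbb E\big[\mathbf 1_{\mathcal T}(w)\mathbf 1_{\mathcal T}(w')\,\mathcal J_t((1-\iota)\Gamma+\iota I)\big].$$
*With probability at least $0.998-\mathbb P(\|y\|^2>2m)$,*
$$\nu_*\le10^3\,\Xi_t^{1/2}e^{-tk/320000}.$$

*Proof.* Let $Z=\sum_{g,g'}\nu(g)\nu(g')e^{t\langle g,g'\rangle}$. Take a half-space $S$ in the definition of $\nu_*$ with $\nu(S)>0$. The barycenter of $\nu$ restricted to $S$ has norm at least $\sqrt k/400$. Jensen's inequality gives
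$$Z\ge\nu(S)^2e^{tk/160000}.$$

Given $A$, let $p_A$ be the density of $g$ restricted to the event $w\in\mathcal T$. Let $\bar p_A$ be the full density of $y$. Then $\nu(g)=p_A(g)/\bar p_A(y)$. With $U=\bar p_A(y)/\varphi_+(y)$,
$$\mathbb E\big[ZU\mathbf 1\{\|y\|^2\le2m\}\big]=\int_{y\ge0,\ \|y\|^2\le2m}\sum_{|g|=|g'|=y}e^{t\langle g,g'\rangle}\,\mathbb E_A[p_A(g)p_A(g')]\,\frac{dy}{\varphi_+(y)} .$$

To bound the right side, replace $g$ by $\sqrt{1-\iota}\,g+\sqrt\iota\,G$ in the definition of $p_A$. The smoothed densities converge in $L^1$, hence almost everywhere along a sequence $\iota\to0$. For the smoothed densities, Fubini's theorem identifies the right side with the expectation in the definition of $\Xi_t$. Fatou's lemma then bounds the original right side by $\Xi_t$.

Finally, $\mathbb P(U<10^{-3})\le10^{-3}$, because $U$ is a likelihood ratio. Markov's inequality gives $Z\le10^6\Xi_t$ with the stated probability. ∎

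### C.4 Main proof

A solver can ignore measurements, so take $m=\lfloor c_*k/q\rfloor$. Then $mF\le2c_*$ and $m\rho_H\le2c_*k$. We verify (7).

**The first two conditions.** The eigenvalues of $\Lambda$ above $\sqrt{c_*}/m$ sum to at most $mF/\sqrt{c_*}\le2\sqrt{c_*}$. Drop them and apply (F2). This gives $K\succeq(1-C\sqrt{c_*})I$, except with probability $2e^{-m}$.

Also, except with probability $10^{-3}$, we have $\|Ab\|^2\le2m\rho_H\le k/10^6$ and $\|y\|^2\le2m$.

**The typical set.** Take $t=q$ and
$$\mathcal T=\Big\{w:\ \sum_{i\notin H}\lambda_i^2w_i^4\le1000F,\quad(\|x\|^2-1)^2\le1000F\Big\}.$$
By Markov's inequality, $\mathbb P(w\notin\mathcal T)\le0.005$. The set $\mathcal T$ is invariant under sign changes of the coordinates.

Condition on the absolute values of the coordinates of $w,w'\in\mathcal T$. Then
$$\omega-\rho_H=\sum_{i\notin H}\lambda_iw_iw_i'$$
is a Rademacher sum. By Cauchy–Schwarz, its variance is at most $1000F$.

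Replacing $\Gamma$ by $(1-\iota)\Gamma+\iota I$ shrinks $|\eta|$, $|\eta'|$ and $|\omega|$, and reduces $\Delta$ by a factor of at most four. The estimates below are therefore uniform in $\iota$.

**Small overlaps.** Suppose $|\omega|\le0.1$. The first-order terms in (11) cancel, so
$$\log\mathcal I\le C(\eta^2+\eta'^2+\omega^2+q^2).$$
We have $m(\eta^2+\eta'^2)\le4000c_*$ and $\omega^2\le8q^2+2(\omega-\rho_H)^2$. Sub-Gaussianity gives $\mathbb Ee^{Cm(\omega-\rho_H)^2}\le2$ when $c_*$ is small. This region contributes at most $Ce^{Cmq^2}\le Ce^{Cc_*kq}$ to $\Xi_q$.

**Large overlaps.** Hoeffding's inequality gives
$$\mathbb P(w,w'\in\mathcal T,\ |\omega|>0.1)\le2e^{-c/F}\le2e^{-cm/c_*}.\tag{12}$$

For $w\in\mathcal T$ we have $\Delta\ge X/2$, where $X$ is the squared norm of the projection of $x'$ orthogonal to $x$. Given $x$, this projection is Gaussian. Its covariance eigenvalues $\ell_i$ satisfy $\sum\ell_i\ge1/2$ and $\sum\ell_i^2\le F\le1/(16m)$.

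For $\tau>0$, the function $\ell\mapsto\log(1+2\tau\ell)/\ell$ is convex and decreasing. Jensen's inequality, with weights proportional to $\ell_i$, gives
$$\sum_i\log(1+2\tau\ell_i)\ge4m\log\Big(1+\frac\tau{4m}\Big).$$
A nonzero mean only decreases the Laplace transform of $X$. Hence $\mathbb Ee^{-\tau X}\le(1+\tau/(4m))^{-2m}$, and
$$\mathbb EX^{-m}=\int_0^\infty\frac{\tau^{m-1}}{(m-1)!}\,\mathbb Ee^{-\tau X}d\tau\le(4m)^m\frac{(m-1)!}{(2m-1)!}\le4^m .$$
By (10), (12) and Cauchy–Schwarz, this region contributes at most $C^me^{-cm/c_*}\le1$.

**Conclusion.** We have shown that $\Xi_q\le Ce^{Cc_*kq}$. For small $c_*$, Lemma 7 gives $\nu_*\le Ce^{-ckq}$. Since $Q\le e^{c_*kq}$ and $kq\ge C_*\log d$, condition (7) holds with probability at least $0.99$. Lemma 6 proves the theorem. ∎

## Appendix D. Proof of Theorem 3

Here $b=0$ and $K=AA^\top/d$. We take $\mathcal T=\mathbb R^d$. In each lower bound, we take $m$ to be the largest permitted integer.

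### D.1 Part (a)

Put $\epsilon=5\sqrt{m/d}$ and $Y=\max_iy_i$. With probability at least $0.99$, we have $\|K-I\|\le\epsilon$ and $Y^2\le8\log d$. Condition on such $(A,y)$.

Let $\tau^2=1-\epsilon$ and $S=(K-\tau^2I)^{1/2}$. Then $\|S\|^2\le2\epsilon$. For small $c_*$,
$$\|S\|^2Y^2/\tau^4\le1/2.\tag{13}$$

Before conditioning on $y$, we can represent $g\sim\mathcal N(0,K)$ as $Sv+\tau G$, with $v$ and $G$ independent standard Gaussian vectors. Given $y$, the density of $v$ is proportional to $e^{-V}$, where
$$V(v)=\frac{\|v\|^2}2+\frac{\|Sv\|^2}{2\tau^2}-\sum_i\log\cosh\frac{y_i(Sv)_i}{\tau^2}.$$
This function is even, and (13) gives $\nabla^2V\succeq I/2$.

Given $(y,v)$, the coordinates $g_i=\pm y_i$ are independent. For $\|u\|\le1$, the conditional mean of $\langle u,g\rangle$ is
$$\sum_iu_iy_i\tanh\frac{y_i(Sv)_i}{\tau^2}.$$
This function of $v$ is odd, and by (13) it is $(Y/\sqrt2)$-Lipschitz. Hoeffding's lemma and (F5) yield
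$$\mathbb E[e^{t\langle u,g\rangle}\mid A,y]\le e^{t^2Y^2}.$$
Thus $\nu_*\le e^{-ck/\log d}$, and Lemma 6 applies. ∎

### D.2 Part (b)

**Lower bound.** Use spherical signal words, which have unit norm. By (F2), $K\succeq I/20$ with probability tending to one. The same holds for the event $\|y\|^2\le2m$.

Now $\eta=\eta'=0$, and the overlap $\omega$ has density at most $\sqrt d\,(1-\omega^2)^{(d-3)/2}$. At $t=0$, formula (11) gives $\mathcal I=(1-\omega^2)^{-1}$.

Near the origin, $\log\mathcal I$ is smooth and even in $(\omega,t)$. So for $|\omega|\le0.1$ and small $t$,
$$\mathcal J_t\le(1-\omega^2)^{-m}e^{Cm(t|\omega|+t^2)}.$$
For every $\omega$, the constraint on $\|y\|$ gives $\mathcal J_t\le e^{2tm}(1-\omega^2)^{-m}$. Both bounds increase with $|\omega|$, so they hold uniformly in $\iota$.

For large $d$ we have $(d-3)/2-m\ge\gamma d/2$. Hence, for $t\le c\gamma$,
$$\Xi_t\le\sqrt d\int_{-0.1}^{0.1}e^{-\gamma d\omega^2/2+Cd(t|\omega|+t^2)}d\omega+2\sqrt d\,e^{td}(0.99)^{\gamma d/2}\le C\sqrt d\,e^{Cdt^2/\gamma}.$$
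Take $t$ to be a small constant times $\gamma k/d$. Lemma 7 gives $\nu_*\le Cd^{1/4}e^{-c\gamma k^2/d}$. Since $k^2/d\gg\log d$, Lemma 6 applies.

**Upper bound.** We use the following result of Mondelli and Montanari (2019). For real Gaussian phase retrieval of a unit vector at any sampling ratio above $1/2$, a spectral estimator has overlap bounded away from zero with probability tending to one. Their result is stated for sufficiently small noise, which the solver can add itself.

Discard all but $\lfloor(\frac12+\gamma)d\rfloor$ measurements, and apply this estimator to $\lfloor(1+\gamma)d/2\rfloor$ of them. It returns $u$ with $|\langle u,x\rangle|\ge\rho(\gamma)>0$.

Run Algorithm 2 on the remaining measurements, with $r=1$ and $\sigma_0=e^{-k/20}$. Every atom has $\mathcal C(x)\le2k+1$, and $\sigma_0\sqrt k\to0$. Lemma 4 therefore needs only
$$O\big(k/\rho(\gamma)^2+L\log(1/\varepsilon)\big)=o(d)$$
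measurements, and about $\gamma d/2$ remain. ∎
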